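\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\diag}{\textrm{diag}}
\newcommand{\tr}{\textrm{tr}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Riccati Stability and Absolute Stability:\\ Dimension-Free Converse Theorems for Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We first consider $\dot x(t)=Ax(t)+BE(t)x(t-\tau)$, where $A$, $B$ are arbitrary real matrices, $\tau>0$ is fixed, and $E(t)$ is an unknown time-varying diagonal matrix with entries in $[-1,1]$. We show that the Riccati inequality with $Q$ diagonal and $P$ unrestricted determines the worst-case exponential growth rate to within $\log(1+K_G)/\tau$, where $K_G$ is Grothendieck's constant. No bound below $(\log K_G)/\tau$ holds for all pairs. For delay-independent absolute stability, the worst-case loss in gain is exactly $K_G$. We then consider delayed Persidskii systems with time-invariant monotone nonlinearities and diagonal $A$. For these, absolute stability at a single positive delay implies diagonal Riccati stability once $B$ is divided by a universal, though very large, constant.
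\end{abstract}

\section{Background and Introduction}
Following Verriest \cite{VERR}, a pair $(A,B)$ of matrices in $\R^{n\times n}$ is called Riccati stable when the inequality
\begin{equation}\label{eq:Ricc}
A^TP+PA+Q+PBQ^{-1}B^TP\prec0
\end{equation}
has symmetric solutions $P\succ0$, $Q\succ0$. Taking a Schur complement, \eqref{eq:Ricc} becomes
\begin{equation}\label{eq:LMI}
\mathcal L(P,Q):=\begin{pmatrix}A^TP+PA+Q&PB\\B^TP&-Q\end{pmatrix}\prec0 .
\end{equation}
The pair is \emph{diagonally Riccati stable} if $P$ and $Q$ can both be taken diagonal. We call it \emph{$Q$-diagonally Riccati stable} if $Q$ can be taken diagonal. The two notions coincide when $A$ is diagonal (Lemma \ref{lem:diag}).

Diagonal solutions matter because they prove stability for whole classes of nonlinear systems. We consider two such classes. For the first, fix $\theta\in[-1,0]$ and let $\mathcal E_\theta$ be the set of measurable diagonal matrix functions $E$ on $[0,\infty)$ with $\theta\le e_{ii}(t)\le1$. The family
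\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+BE(t)x(t-\tau),\qquad E\in\mathcal E_\theta,
\end{equation}
has the same solutions as the family $\dot x(t)=Ax(t)+Bf(t,x(t-\tau))$ with componentwise time-varying nonlinearities in the sector $[\theta,1]$. Throughout, $\tau>0$ and the initial function $\varphi$ is continuous on $[-\tau,0]$. We say that \eqref{eq:sys} is \emph{absolutely stable} if all its solutions tend to zero. If \eqref{eq:LMI} holds with $Q$ diagonal, then along solutions
\begin{equation}\label{eq:V}
\frac{d}{dt}\Big(x(t)^TPx(t)+\int_{t-\tau}^tx(s)^TQx(s)\,ds\Big)\le-c\|x(t)\|^2
\end{equation}
for some $c>0$, and absolute stability follows for every $\tau$.

The second class consists of the Persidskii systems
\begin{equation}\label{eq:Pers}
\dot x(t)=Af(x(t))+Bf(x(t-\tau)),\qquad f(x)=(f_1(x_1),\dots,f_n(x_n))^T .
\end{equation}
We call $f$ \emph{admissible} if each $f_i$ is nondecreasing and Lipschitz, with $sf_i(s)>0$ for $s\neq0$. When $(A,B)$ is diagonally Riccati stable, the functional
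\begin{equation}\label{eq:VP}
2\sum_{i=1}^np_{ii}\int_0^{x_i(t)}f_i(s)\,ds+\int_{t-\tau}^tf(x(s))^TQf(x(s))\,ds
\end{equation}
shows that all solutions tend to zero, for every admissible $f$ and every $\tau$. See \cite{AM,KasBha} for arguments of this type.

Our question is how much these sufficient conditions lose, and whether the loss grows with $n$.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\varphi\|$ for $\max_s\|\varphi(s)\|$, $\circ$ for the Hadamard product and $\mathbf 1$ for the vector of ones. Inequalities, maxima and absolute values of vectors are taken componentwise, and $\diag(v)$ is the diagonal matrix with diagonal $v$. A matrix $T$ is a P-matrix if for each $z\ne0$ some index $i$ has $z_i(Tz)_i>0$.

We shall use two known results. The first is due to Aleksandrov, Mason and Vorob'eva \cite{AMV} and extends a theorem of Kraaijevanger \cite{KRA}.

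\begin{theorem}\label{thm:AMV}
A pair $(A,B)$ is diagonally Riccati stable precisely when $-(A\circ S_{11}+B\circ S_{12})$ is a P-matrix for every positive semi-definite $\begin{pmatrix}S_{11}&S_{12}\\S_{12}^T&S_{22}\end{pmatrix}\in\R^{2n\times2n}$ with unit diagonal.
\end{theorem}

The blocks $S_{12}$ occurring here are the matrices $(\langle a_i,b_j\rangle)$ formed from unit vectors. These are also the subject of Grothendieck's inequality \cite{PIS}.

\begin{theorem}\label{thm:GT}
There is a smallest constant $K_G$ such that
$$\sum_{i,j}m_{ij}\langle a_i,b_j\rangle\le K_G\|M\|_{\infty\to1},\qquad \|M\|_{\infty\to1}:=\max_{\alpha_i,\beta_j=\pm1}\sum_{i,j}m_{ij}\alpha_i\beta_j,$$
for all real matrices $M$ and all vectors $a_i,b_j$ in the unit ball of a real Hilbert space. Equivalently, every such matrix $(\langle a_i,b_j\rangle/K_G)$ is a convex combination of matrices $\alpha\beta^T$, where $\alpha$, $\beta$ are sign vectors.
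\end{theorem}

It is known that $1.67<K_G<1.79$; see \cite{SAHA} for recent bounds. We set
$$\kappa=\frac{2K_G}{1-\theta},$$
so that $\kappa=K_G$ for the sector $[-1,1]$ and $\kappa=2K_G$ for the sector $[0,1]$.

The results of \cite{AM,AMV}, and the recent characterisation of Riccati stability by Humpherys \cite{HUM}, describe when \eqref{eq:Ricc} is solvable. They do not produce an unstable system in either of our classes when it is not. Diagonally scaled small-gain conditions are necessary for robustness against time-varying operators \emph{with memory} \cite{MT,SHA}, which is a much larger class than $\mathcal E_\theta$. Against constant complex gains their conservatism is unbounded \cite{TRE}. For Megretski's question on the conservatism of the undelayed circle criterion, see \cite{RUMP}. The tightness results in \cite{BN,GPKB} compare matrix inequalities with the existence of a quadratic Lyapunov function or metric, whereas we compare them with stability itself.

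The closest ideas concern the iteration $x_{k+1}=WE_kx_k$. Its worst-case growth factor is the infimum of the norms of $W$ induced by absolute norms \cite{FRI}, and Krivine's form of Grothendieck's inequality \cite[Theorem 1.f.14]{LT} applies to such norms. This argument does not apply as it stands to \eqref{eq:sys}, where $A$ may have arbitrarily many resonances and time scales, or to \eqref{eq:Pers}, where nothing varies with time.

We prove the following.
\begin{itemize}
\item For every pair $(A,B)$ and every $\tau>0$, the Riccati inequality with diagonal $Q$ gives the worst-case growth rate of \eqref{eq:sys} with an error of at most $\log(1+\kappa)/\tau$ (Theorem \ref{thm:rate}). For the sector $[-1,1]$ this is less than $1.03/\tau$, whatever $n$, $A$ and $B$ may be.
\item If \eqref{eq:sys} is absolutely stable for all delays, then $(A,\gamma B)$ is $Q$-diagonally Riccati stable for $0<\gamma<1/\kappa$ (Theorem \ref{thm:ind}).
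\item The constant $\kappa$ in the second statement is optimal, and $\log(1+\kappa)$ in the first cannot be replaced by anything below $\log\kappa$ (Theorem \ref{thm:sharp}).
\item For diagonal Hurwitz $A$, stability of \eqref{eq:Pers} for one delay and all admissible $f$ implies diagonal Riccati stability of $(A,B/K_0)$, where $K_0$ is universal (Theorem \ref{thm:Pers}).
\end{itemize}
The main tool for the first two statements is a random gain, renewed at the points of a Poisson process. On average, it replaces the impulse response $e^{sA}B$ by its Hadamard product with a prescribed correlation function.

\section{Riccati Stability and Stationary Hadamard Products}
We begin by relating the two notions of diagonal solution.

\begin{lemma}\label{lem:diag}
If $A$ is diagonal and $(A,B)$ is $Q$-diagonally Riccati stable, then $(A,B)$ is diagonally Riccati stable.
\end{lemma}
\textbf{Proof:} By \eqref{eq:Ricc}, $A$ is Hurwitz. Put $W=-A^{-1}B$. Evaluating \eqref{eq:LMI} on the vectors $(Wu,u)$ gives $W^TQW\prec Q$, that is, $\|Q^{1/2}WQ^{-1/2}\|<1$. With the diagonal matrix $-QA^{-1}\succ0$ in place of $P$, the left side of \eqref{eq:Ricc} is $-Q+QWQ^{-1}W^TQ\prec0$. \done

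By a \emph{correlation function} we mean a function $S:\R\to\R^{n\times n}$ of the form
\begin{equation}\label{eq:S}
s_{ij}(t)=a_ie^{t\Omega}b_j^T,
\end{equation}
where $\Omega\in\R^{d\times d}$ is skew-symmetric, $d$ is arbitrary, and the $a_i,b_j$ are row vectors of norm at most one. For Hurwitz $A$ and $\textrm{Re}\,\zeta\ge0$, define
$$F_S(\zeta)=\int_0^\infty e^{-\zeta t}\,(e^{tA}B)\circ S(t)\,dt .$$
The next result is the analogue of Theorem \ref{thm:AMV} for unrestricted $P$. Its proof combines separation, as in \cite{AM,HUM}, with a factorisation from Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{RAN}.

\begin{theorem}\label{thm:Had}
Let $A$ be Hurwitz. Then $(A,B)$ is $Q$-diagonally Riccati stable if and only if $I-F_S(0)$ is nonsingular for every correlation function $S$.
\end{theorem}
\textbf{Proof:} Let $X,U\in\R^{n\times d}$ have rows $X_i$, $U_i$, and let $Z=\binom{X}{U}$. For symmetric $P$ and diagonal $Q$,
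\begin{equation}\label{eq:trace}
\tr\big(Z^T\mathcal L(P,Q)Z\big)=2\,\tr\big(X^TP(AX+BU)\big)+\sum_iq_{ii}\big(\|X_i\|^2-\|U_i\|^2\big).
\end{equation}
For skew-symmetric $\Omega$, the equation
\begin{equation}\label{eq:Syl}
X\Omega=AX+BU
\end{equation}
has the unique solution $X=\int_0^\infty e^{tA}BUe^{-t\Omega}dt$. Hence, if \eqref{eq:Syl} holds and $U_j=\xi_jb_j$ for all $j$, then
\begin{equation}\label{eq:Fxi}
(F_S(0)\xi)_i=a_iX_i^T,\qquad 1\le i\le n .
\end{equation}

Suppose that $F_S(0)\xi=\xi$ with $\xi\ne0$. Put $U_j=\xi_jb_j$ and solve \eqref{eq:Syl}. By \eqref{eq:Fxi}, $\|X_i\|\ge|\xi_i|\ge\|U_i\|$. As $\tr(X^TPX\Omega)=0$, the expression \eqref{eq:trace} is nonnegative for every diagonal $Q\succ0$. Since $Z\neq0$, \eqref{eq:LMI} cannot hold.

Now suppose that the pair is not $Q$-diagonally Riccati stable. As $A$ is Hurwitz, \eqref{eq:LMI} by itself forces $Q\succ0$ and $P\succ0$. So the subspace of all $\mathcal L(P,Q)$, with $P$ symmetric and $Q$ diagonal, contains no negative definite matrix. It is therefore orthogonal to some non-zero positive semi-definite matrix, which we write as $ZZ^T$ with $Z=\binom{X}{V}$. Put $Y=AX+BV$. By \eqref{eq:trace},
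$$YX^T+XY^T=0,\qquad \|X_i\|=\|V_i\|\quad(1\le i\le n).$$
In particular $X\ne0$. The first equation says that $(X+Y)(X+Y)^T=(X-Y)(X-Y)^T$. Hence $X+Y=(X-Y)O$ for an orthogonal matrix $O$, that is,
$$Y(I+O)=X(O-I).$$
This shows that $X$ vanishes on the kernel of $I+O$. Using the Moore--Penrose inverse, put $\Pi=(I+O)(I+O)^+$ and $\Omega=(O-I)(I+O)^+$. Then $\Pi$ is the orthogonal projection onto the complement of that kernel, $\Omega$ is skew-symmetric, $X\Pi=X$ and $Y\Pi=X\Omega$. Thus $U=V\Pi$ satisfies \eqref{eq:Syl}, and $\|U_i\|\le\|X_i\|$.

Finally, take $\xi_i=\|X_i\|$, $a_i=X_i/\xi_i$ and $b_i=U_i/\xi_i$, with $a_i=b_i=0$ if $\xi_i=0$. By \eqref{eq:Fxi}, $F_S(0)\xi=\xi$. \done

We also need Theorem \ref{thm:GT} in a form that treats all vectors of a ball at once.

\begin{lemma}\label{lem:round}
Let $d\ge1$ and $K>K_G$. There is a random pair $(p,q)$ of continuous functions from the unit ball of $\R^d$ to $[-1,1]$, drawn from a finite set of pairs, such that
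$$\EE\,p(a)=0,\qquad \EE\,p(a)q(b)=\langle a,b\rangle/K\qquad\mbox{for all }a,b .$$
\end{lemma}
\textbf{Proof:} Put $r=(K_G/K)^{1/2}<1$. Choose unit vectors $w_1,\dots,w_N$ whose convex hull contains the ball of radius $r$. A triangulation of this polytope gives continuous convex weights $c_k(a)$ with $\sum_kc_k(a)w_k=ra$ for $\|a\|\le1$. By Theorem \ref{thm:GT} there are random signs with $\EE\,\alpha_k\beta_l=\langle w_k,w_l\rangle/K_G$. Multiplying all of them by one independent fair sign, we may assume $\EE\,\alpha_k=0$. Take $p=\sum_k\alpha_kc_k$ and $q=\sum_l\beta_lc_l$. \done

\section{Converse Theorems for an Arbitrary Matrix Pair}
The \emph{worst-case growth rate} $\lambda_\theta=\lambda_\theta(A,B,\tau)$ is the infimum of those $\lambda\in\R$ for which there is a constant $C$ with
\begin{equation}\label{eq:growth}
\|x(t)\|\le Ce^{\lambda t}\|\varphi\|,\qquad t\ge0,
\end{equation}
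for all $E\in\mathcal E_\theta$ and all solutions of \eqref{eq:sys}. The following lemma is a standard compactness argument.

\begin{lemma}\label{lem:unif}
The family \eqref{eq:sys} is absolutely stable if and only if $\lambda_\theta<0$.
\end{lemma}
\textbf{Proof:} One direction is clear. Assume absolute stability and put $\ell=\|A\|+\|B\|$. The set $\Phi$ of $\ell$-Lipschitz initial functions with $\|\varphi\|\le1$ is compact, and $\mathcal E_\theta$ is weak-$*$ compact. By the Arzel\`a--Ascoli theorem and uniqueness, the solution depends continuously on $(\varphi,E)\in\Phi\times\mathcal E_\theta$, uniformly on bounded intervals.

For each $(\varphi,E)$ there is $T\ge2\tau$ with $\|x\|<1/2$ on $[T-2\tau,T]$. By compactness, $T$ can be chosen below a fixed bound. The segment $2x(T+\cdot)$ belongs to $\Phi$ again. Iteration and Gronwall's inequality give \eqref{eq:growth} with some $\lambda<0$ and $\|\varphi\|$ replaced by $1$, for all $\varphi\in\Phi$. For general $\varphi$, the segment $x(\tau+\cdot)$ belongs to $e^{\ell\tau}\|\varphi\|\Phi$. \done

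The next proposition is the central step. In its proof the delay has one role: a freshly drawn random gain is independent of the delayed state that it multiplies.

\begin{proposition}\label{prop:key}
Suppose that \eqref{eq:sys} is absolutely stable. Then $A$ is Hurwitz, and
$$I-c\,e^{-\zeta\tau}F_S(\zeta+\nu)$$
is nonsingular whenever $S$ is a correlation function, $\nu>0$, $0<c<(1-e^{-\nu\tau})/\kappa$ and ${\rm Re}\,\zeta\ge0$.
\end{proposition}
\textbf{Proof:} The choice $E=0$ shows that $A$ is Hurwitz. Let $S$ be given by \eqref{eq:S}, and define $K>K_G$ by
$$c=\frac{(1-\theta)(1-e^{-\nu\tau})}{2K}.$$
Take a Poisson process of rate $\nu$ on $\R$. Mark each of its points with an independent copy of the pair $(p,q)$ from Lemma \ref{lem:round}, and let $(p_t,q_t)$ be the mark of the last point in $(-\infty,t]$. For $t\ge0$, define diagonal matrices $D(t)$, $H(t)$ by
$$d_{ii}(t)=p_t(a_ie^{t\Omega}),\qquad h_{jj}(t)=q_t(b_je^{t\Omega}),$$
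and put $D(t)=I$ for $t<0$. Set
$$E(t)=\frac{1+\theta}{2}I+\frac{1-\theta}{2}H(t)D(t-\tau)$$
if the process has a point in $(t-\tau,t]$, and $E(t)=0$ otherwise. Every realisation of $E$ lies in $\mathcal E_\theta$.

Let $x$ solve \eqref{eq:sys} with this $E$ and a deterministic initial function $\varphi$, and put
$$z(t)=\EE\,[D(t)x(t)].$$
Then $z=\varphi$ on $[-\tau,0)$, and $z$ decays exponentially by Lemma \ref{lem:unif}. Write $G(t)=e^{tA}B$. As $\EE D(t)=0$ for $t\ge0$, variation of constants gives
$$z(t)=\int_0^t\EE\big[D(t)G(t-s)E(s)x(s-\tau)\big]\,ds,\qquad t\ge0 .$$
Fix $0\le s\le t$ and split the expectation over three disjoint events.
\begin{itemize}
\item[(i)] There is a point in $(s,t]$. On this event the mark $(p_t,q_t)$ is independent of the marked process on $(-\infty,s]$, which determines $E(s)x(s-\tau)$. Since $\EE\,p=0$, the contribution is zero.
\item[(ii)] There is no point in $(s-\tau,t]$. Then $E(s)=0$.
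\item[(iii)] There is a point in $(s-\tau,s]$ and none in $(s,t]$. This has probability $(1-e^{-\nu\tau})e^{-\nu(t-s)}$, and the marks at times $s$ and $t$ coincide. The event and this mark depend only on the marked process on $(s-\tau,t]$. They are therefore independent of $D(s-\tau)$ and $x(s-\tau)$. Averaging over the mark, $D(t)G(t-s)$ has mean zero, while the $(i,j)$ entry of $D(t)G(t-s)H(s)$ has mean
$$K^{-1}g_{ij}(t-s)\,\langle a_ie^{t\Omega},b_je^{s\Omega}\rangle=K^{-1}g_{ij}(t-s)\,s_{ij}(t-s).$$
\end{itemize}
Hence $z$ satisfies the closed, time-invariant equation
\begin{equation}\label{eq:renew}
z(t)=c\int_0^te^{-\nu(t-s)}\big(G(t-s)\circ S(t-s)\big)z(s-\tau)\,ds,\qquad t\ge0 .
\end{equation}
Let $\textrm{Re}\,\zeta\ge0$, and put $\hat z=\int_0^\infty e^{-\zeta t}z(t)dt$ and $\hat\varphi=\int_{-\tau}^0e^{-\zeta t}\varphi(t)dt$. The Laplace transform of \eqref{eq:renew} gives
$$\big(I-c\,e^{-\zeta\tau}F_S(\zeta+\nu)\big)(\hat z+\hat\varphi)=\hat\varphi .$$
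As $\varphi$ varies, the vectors $\hat\varphi$ span $\mathbb C^n$. So the matrix is surjective, and hence nonsingular. \done

\begin{theorem}\label{thm:fixed}
Let $A,B\in\R^{n\times n}$ and $\theta\in[-1,0]$, and suppose that \eqref{eq:sys} is absolutely stable for one delay $\tau>0$. Then $(A-\nu I,\gamma B)$ is $Q$-diagonally Riccati stable whenever
$$\nu>0,\qquad 0<\gamma<\frac{1-e^{-\nu\tau}}{\kappa}.$$
\end{theorem}
\textbf{Proof:} For the pair $(A-\nu I,\gamma B)$, the matrix tested in Theorem \ref{thm:Had} is $I-\gamma F_S(\nu)$. It is nonsingular for every $S$, by Proposition \ref{prop:key} with $c=\gamma$ and $\zeta=0$. \done

The substitution $x(t)=e^{\lambda t}\tilde x(t)$ replaces $(A,B)$ in \eqref{eq:sys} by $(A-\lambda I,e^{-\lambda\tau}B)$. The best growth rate that the Riccati inequality certifies in this way is
$$\lambda_R=\inf\{\lambda\in\R\mid(A-\lambda I,e^{-\lambda\tau}B)\mbox{ is $Q$-diagonally Riccati stable}\}.$$
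A solution $(P,Q)$ for one value of $\lambda$ is also a solution for all larger values, so $\lambda_R$ can be found by bisection on \eqref{eq:LMI}. We can now state our main result.

\begin{theorem}\label{thm:rate}
For all $n$, all $A,B\in\R^{n\times n}$, all $\tau>0$ and all $\theta\in[-1,0]$,
$$\lambda_\theta\le\lambda_R\le\lambda_\theta+\frac{\log(1+\kappa)}{\tau}.$$
\end{theorem}
\textbf{Proof:} If $\lambda>\lambda_R$, then \eqref{eq:V} applied to $\tilde x$ gives \eqref{eq:growth}. This proves the first inequality.

Now let $\lambda>\lambda_\theta$, so that the family defined by $(A-\lambda I,e^{-\lambda\tau}B)$ is absolutely stable. If $e^{\nu\tau}>1+\kappa$, then $\gamma=e^{-\nu\tau}$ satisfies $\gamma<(1-e^{-\nu\tau})/\kappa$. By Theorem \ref{thm:fixed}, the pair $(A-(\lambda+\nu)I,e^{-(\lambda+\nu)\tau}B)$ is $Q$-diagonally Riccati stable. Hence $\lambda_R\le\lambda+\nu$, and the second inequality follows. \done

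When stability holds for large delays, the shift of $A$ in Theorem \ref{thm:fixed} can be removed.

\begin{theorem}\label{thm:ind}
Let $A,B\in\R^{n\times n}$ and $\theta\in[-1,0]$. If \eqref{eq:sys} is absolutely stable for an unbounded set of delays, then $(A,\gamma B)$ is $Q$-diagonally Riccati stable for $0<\gamma<1/\kappa$.
\end{theorem}
\textbf{Proof:} The matrix $A$ is Hurwitz. If the conclusion fails for some $\gamma$, Theorem \ref{thm:Had} gives $S$ such that $I-\gamma F_S(0)$ is singular. Fix $c\in(\gamma,1/\kappa)$ and put
$$h_\tau(w)=\det\big(I-c\,e^{-w}F_S(w/\tau+\tau^{-1/2})\big),\qquad \textrm{Re}\,w>0 .$$
As $\tau\to\infty$, these holomorphic functions converge locally uniformly to $h(w)=\det(I-ce^{-w}F_S(0))$. The limit vanishes at $w=\log(c/\gamma)>0$ and tends to $1$ as $w\to+\infty$. By Hurwitz's theorem, $h_\tau$ has a zero for every sufficiently large $\tau$. For large $\tau$ we also have $c<(1-e^{-\sqrt\tau})/\kappa$. This contradicts Proposition \ref{prop:key} with $\nu=\tau^{-1/2}$. \done

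\subsection{Applications}
When $A$ is diagonal, so that all interactions between different components are delayed, Lemma \ref{lem:diag} gives the following.

\begin{corollary}
If $A$ is diagonal, then Theorems \ref{thm:fixed}, \ref{thm:rate} and \ref{thm:ind} hold with both $P$ and $Q$ diagonal.
\end{corollary}

Theorem \ref{thm:rate} also applies to a single time-invariant nonlinearity in the presence of inputs. Consider
\begin{equation}\label{eq:tanh}
\dot x(t)=Ax(t)+B\tanh(x(t-\tau))+u(t),
\end{equation}
where $\tanh$ acts componentwise. Let $\lambda_c$ be the infimum of those $\lambda$ for which there is $C$ such that
$$\|x(t)-y(t)\|\le Ce^{\lambda t}\|\varphi-\psi\|,\qquad t\ge0,$$
for every continuous input $u$ and any two solutions $x$, $y$ with initial functions $\varphi$, $\psi$.

\begin{corollary}
For all $A,B\in\R^{n\times n}$ and $\tau>0$, we have $\lambda_c\le\lambda_R\le\lambda_c+\log(1+2K_G)/\tau$.
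\end{corollary}
\textbf{Proof:} It suffices to show that $\lambda_c=\lambda_0$. The difference of two solutions of \eqref{eq:tanh} solves \eqref{eq:sys} with some $E\in\mathcal E_0$, so $\lambda_c\le\lambda_0$.

Conversely, let $E$ be smooth with diagonal entries in $(0,1)$. Choose a smooth curve $x$ with $\tanh'(x_i(t-\tau))=e_{ii}(t)$, and choose $u$ so that $x$ solves \eqref{eq:tanh}. The variational equation along $x$ is \eqref{eq:sys}. Differentiating the estimate defining $\lambda_c$ with respect to the initial function gives \eqref{eq:growth} for this $E$, with the same $C$ and $\lambda$. Such $E$ are dense in $\mathcal E_0$ in the $L^1$ norm on every bounded interval, so $\lambda_0\le\lambda_c$. \done

\section{A Class of Extremal Matrix Pairs}
We next show that Grothendieck's constant cannot be avoided, even when $A$ is a multiple of the identity.

\begin{theorem}\label{thm:sharp}
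Let $\theta\in[-1,0]$. The constant $\kappa$ in Theorem \ref{thm:ind} cannot be decreased. Moreover, for every $\tau>0$,
$$\log\kappa\le\sup_{n,A,B}\ \tau(\lambda_R-\lambda_\theta)\le\log(1+\kappa).$$
\end{theorem}
\textbf{Proof:} Let $0<\kappa'<\kappa$. Choose $0<\beta<2/(1-\theta)$, a square matrix $M$ with $\|M\|_{\infty\to1}=1$, and unit vectors $a_i,b_l$, such that
$$v:=\sum_{i,l}m_{il}\langle a_i,b_l\rangle\ge\kappa'/\beta .$$
We may assume that $M\mathbf 1=0$. Indeed, replacing $M$ by $\frac14\begin{pmatrix}M&-M\\-M&M\end{pmatrix}$ and adjoining the vectors $-a_i$, $-b_l$ changes neither the norm nor $v$.

Index the coordinates of $x$ by pairs $(i,j)$ of indices of $M$. Define a matrix $B$ and a norm by
$$b_{(i,j),(k,l)}=\beta m_{il},\qquad \|x\|_*=\max_j\sum_i|x_{ij}| .$$
We have $(Bx)_{ij}=\beta(Mz)_i$, where $z_l=\sum_kx_{kl}$ satisfies $|z_l|\le\|x\|_*$. Hence $\|Bx\|_*\le\beta\|x\|_*$. Also $B^2=0$, because $M\mathbf 1=0$.

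We claim that the family defined by $(-aI,aB)$ is absolutely stable for all $a>0$ and $\tau>0$. Write $E=\frac{1+\theta}2I+\tilde E$. Then $B\tilde E(t)$ has induced norm at most $q=\beta(1-\theta)/2<1$. As $B^2=0$, every solution satisfies $Bx(t)=e^{-at}Bx(0)$ for $t\geq0$. Thus
$$\dot x(t)=-ax(t)+aB\tilde E(t)x(t-\tau)+r(t),$$
where $r$ is bounded and tends to zero. Variation of constants shows first that $x$ is bounded, and then that $\limsup\|x\|_*\le q\limsup\|x\|_*$. This proves the claim.

Next let $S_{12}$ have the entry $\langle a_i,b_l\rangle$ in position $((i,j),(k,l))$. The non-zero vector $x_{ij}=\sum_lm_{il}\langle a_i,b_l\rangle$ satisfies $(B\circ S_{12})x=\beta vx$. So $I-\gamma B\circ S_{12}$ is not a P-matrix when $\gamma\ge1/\kappa'$. By Theorem \ref{thm:AMV} and Lemma \ref{lem:diag}, $(-I,\gamma B)$ is not $Q$-diagonally Riccati stable for such $\gamma$. This proves the first assertion.

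Finally, fix $\lambda$ with $\lambda\tau<\log\kappa'$. For large $a$, the pair $(-(a+\lambda)I,ae^{-\lambda\tau}B)$ is a positive multiple of $(-I,\gamma B)$ with $\gamma>1/\kappa'$. So the pair $(-aI,aB)$ has $\lambda_R\ge\lambda$, while $\lambda_\theta<0$. This gives the lower bound, and the upper bound is Theorem \ref{thm:rate}. \done

\emph{Remark on other polynomial-time tests}

Let $\theta=-1$, let $M\neq0$ be any square matrix, and define $B$ as above. The stability argument does not now need $M\mathbf 1=0$, and it applies whenever $\beta\|M\|_{\infty\to1}<1$. If instead $\beta\|M\|_{\infty\to1}\ge1$, take sign vectors $\alpha,\alpha'$ with $\alpha^TM\alpha'=\|M\|_{\infty\to1}$. The constant gains $\alpha_k\alpha'_l/(\beta\|M\|_{\infty\to1})$ make $x_{ij}=(M\alpha')_i$ a non-zero equilibrium. So the exact stability threshold for $\beta$ is $1/\|M\|_{\infty\to1}$. Approximating this norm within any factor below $K_G$ is Unique-Games-hard \cite{RS}. The same therefore holds for the delay-independent absolute stability margin, which the Riccati inequality approximates within $K_G$.

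\section{Persidskii Systems with Time-Invariant Nonlinearities}
We now turn to \eqref{eq:Pers}. Random gains are no longer available, since one function $f$ must serve for all time.

\begin{theorem}\label{thm:Pers}
There is a universal constant $K_0$ with the following property. Let $A\in\R^{n\times n}$ be diagonal and Hurwitz, let $B\in\R^{n\times n}$ and let $\tau>0$. If $(A,B/K_0)$ is not diagonally Riccati stable, then \eqref{eq:Pers} has an unbounded solution for some admissible $f$. One may take $K_0=2^{165}$.
\end{theorem}

We have not tried to make $K_0$ small. The idea is that a rapidly growing solution keeps reaching values at which $f$ has not yet been used, and $f$ can be chosen there so as to continue the growth. Growth is measured by a seminorm of the kind introduced by Barabanov \cite{BAR}. A seminorm $N$ is \emph{absolute} if $N(u)=N(|u|)$; in that case $|u|\le|v|$ implies $N(u)\le N(v)$. For a vector function $g$ on an interval $J$, let $[g]_J$ be the vector of the $L^2(J)$ norms of its components. Part (ii) below is Krivine's inequality \cite{LT}.

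\begin{lemma}\label{lem:N}
Let $K>0$ and suppose that $(-I,W/K)$ is not diagonally Riccati stable. Then there are $R\ge K/K_G$ and an absolute seminorm $N$ with $N(\mathbf 1)=1$ such that:
\begin{itemize}
\item[(i)] $\max_{\sigma\in\{\pm1\}^n}N(W{\rm diag}(\sigma)u)=R\,N(u)$ for all $u\in\R^n$;
\item[(ii)] if $g$ is measurable and $|g(s)|\le w$ on an interval $J$ of length one, then $N([Wg]_J)\le K_GR\,N(w)$.
\end{itemize}
\end{lemma}
\textbf{Proof:} Suppose that $N$ is any absolute seminorm with $N(Wu)\le RN(u)$ for all $u$. If $S=(\langle a_i,b_j\rangle)$ is formed from vectors of norm at most one, Theorem \ref{thm:GT} expresses $W\circ S/K_G$ as a convex combination of matrices $\diag(\alpha)W\diag(\beta)$. Hence
\begin{equation}\label{eq:Kri}
N((W\circ S)u)\le K_GR\,N(u).
\end{equation}

The absolute seminorms with $N(\mathbf 1)=1$ satisfy $N(u)\le\max_i|u_i|$, and so form a compact convex set of continuous functions on $[-1,1]^n$. For $\delta>0$ put
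$$(\Gamma_\delta N)(u)=\max_\sigma N(W\diag(\sigma)u)+\delta\max_i|u_i| .$$
Schauder's theorem, applied to $N\mapsto\Gamma_\delta N/(\Gamma_\delta N)(\mathbf 1)$, gives an absolute norm $N_\delta$ with $\Gamma_\delta N_\delta=R_\delta N_\delta$. By Theorem \ref{thm:AMV} there are $S_{12}$ and $z\ne0$ with $z_i((KI-W\circ S_{12})z)_i\le0$ for all $i$. Thus $|(W\circ S_{12})z|\ge K|z|$, and \eqref{eq:Kri} gives $R_\delta\ge K/K_G$. The numbers $R_\delta$ stay bounded as $\delta\to0$, and a convergent subsequence yields (i).

For (ii), work in $L^2(J)$. Take $b_j=g_j/w_j$ and let $a_i$ be $(Wg)_i$ divided by its norm, reading $0/0$ as $0$. Then $[Wg]_J=(W\circ S)w$, and \eqref{eq:Kri} applies. \done

\textbf{Proof of Theorem \ref{thm:Pers}:} Put $L=52$, $\varepsilon=2^{-81}$ and $W=-\varepsilon BA^{-1}$. Multiplication on the right by a positive diagonal matrix preserves the P-property. So Theorem \ref{thm:AMV} shows that $(-I,W/2^{84})$ is not diagonally Riccati stable. Take $N$ and $R\ge2^{83}$ from Lemma \ref{lem:N}. It is enough to find an admissible $f$ and an unbounded solution of
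\begin{equation}\label{eq:norm}
\dot x(s)=-\varepsilon f(x(s))+Wf(x(s-L)),
\end{equation}
because $x(Lt/\tau)$ then solves \eqref{eq:Pers} with the admissible nonlinearity $-(\varepsilon L/\tau)A^{-1}f$. The initial function will always be a constant sign vector $\varphi$ with $N(W\varphi)=R$.

\medskip\emph{Step 1: the induction hypothesis.} A \emph{stage} is a triple $(f,t,m)$, with $t\ge0$ and $m\ge\mathbf 1$, such that:
\begin{itemize}
\item each $f_i$ is nondecreasing and $1$-Lipschitz, equals the identity on $[-1,1]$, and is constant on $(-\infty,-m_i]$ and on $[m_i,\infty)$;
\item the solution $x$ of \eqref{eq:norm} satisfies $|x(s)|\le m$ for $s\le t$.
\end{itemize}
For a stage, put $w_i=\sup|f_i|$, $J_k=[t+k-1,t+k]$, and
$$\mu_k=N\Big(\int_{J_k}|x|\Big),\qquad Y_k=\max_{J_k}|x|,\qquad M=\max_{1\le k\le L}2^{L-k}\mu_k .$$
We call the stage \emph{good} if
\begin{equation}\label{eq:good}
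R\,N(w)\le2^{20}M,\qquad N(m)\le2^{-L}M .
\end{equation}
The stage with $t=0$ and $m=\mathbf 1$ is good. Indeed, $w=\mathbf 1$ and $|x(s)-sW\varphi|\le2\cdot\mathbf 1$ on $[0,1]$, so $\mu_1\ge R/2-2$ and $M\ge2^{L-3}R$.

We shall show that a good stage $(f,t,m)$ has a good successor $(f',t',m')$ with
\begin{equation}\label{eq:succ}
t'\ge t+L,\quad m'\ge m,\quad M'\ge RM/16,\quad f_i'=f_i\mbox{ on }[-m_i,m_i].
\end{equation}
Here and below, primes refer to the successor.

\medskip\emph{Step 2: choosing an interval.} By Lemma \ref{lem:N}(ii) and \eqref{eq:good}, for every $k\ge1$,
\begin{equation}\label{eq:der}
N([\dot x]_{J_k})\le(\varepsilon+K_GR)N(w)\le2^{21}M .
\end{equation}
Comparing $x$ with its average over a subinterval of length $\delta\in(0,1]$ gives $Y_k\le\delta^{-1}\int_{J_k}|x|+\delta^{1/2}[\dot x]_{J_k}$. Therefore
\begin{equation}\label{eq:interp}
N(Y_k)\le\delta^{-1}\mu_k+2^{21}\delta^{1/2}M .
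\end{equation}
Fix an index $k$ attaining the maximum in $M$, and write $\mu=\mu_k$, $Y=Y_k$. Then $2^{1-L}M\le\mu\le M$, and \eqref{eq:interp} with $\delta=2^{-14}$ gives
\begin{equation}\label{eq:Y}
N(Y)\le2^{15}M .
\end{equation}
If $k<L$, put $t_0=t$ and $\ell=m$. If $k=L$, put $t_0=t+1$ and $\ell=\max(m,Y_1)$. In the latter case $\mu=M$ and $\mu_1\le2^{-51}M$, so \eqref{eq:interp} with $\delta=2^{-48}$ gives $N(Y_1)\le M/4$. Set $t'=t_0+L$. In both cases,
\begin{equation}\label{eq:ell}
N(\ell)\le\mu/2,\qquad |x(s)|\le\ell\ \mbox{ for }s\le t_0,\qquad J_k\cup J_{k+1}\subset[t_0,t'] .
\end{equation}

\medskip\emph{Step 3: changing the nonlinearity.} For $\sigma\in\{\pm1\}^n$, define $f^\sigma=f+g^\sigma$, where
$$g_i^\sigma(y)=\sigma_i\min\{(\sigma_iy-\ell_i)_+,\,(Y)_i\}.$$
Each $f^\sigma_i$ is nondecreasing and $1$-Lipschitz, since $f_i$ is constant wherever $g^\sigma_i$ varies. Let $x^\sigma$ be the corresponding solution of \eqref{eq:norm}. By \eqref{eq:ell}, $x^\sigma=x$ up to time $t_0$, and the delayed terms of the two equations agree up to time $t'$. On $[t_0,t']$ we therefore have
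$$\dot x_i^\sigma-\dot x_i=-\varepsilon\big(f_i(x_i^\sigma)-f_i(x_i)\big)-\varepsilon g_i^\sigma(x_i^\sigma).$$
As $f_i$ is nondecreasing, it follows that
\begin{equation}\label{eq:close}
|x^\sigma(s)-x(s)|\le\varepsilon LY\qquad\mbox{for }s\le t' .
\end{equation}
Let $J^*=J_{k+L+1}$. For $s\in J^*$ we have $s-L\in J_{k+1}$ and $s-t_0\le2L$. Integrating the two equations from $t_0$ to $s$ gives
\begin{equation}\label{eq:expand}
x^\sigma(s)=x(s)+W\int_{t_0}^{s-L}g^\sigma(x(r))\,dr+\rho^\sigma(s),
\end{equation}
where
$$\rho^\sigma(s)=-\varepsilon\int_{t_0}^s\big(f^\sigma(x^\sigma)-f(x)\big)+W\int_{t_0}^{s-L}\big(f^\sigma(x^\sigma)-f^\sigma(x)\big).$$
By \eqref{eq:Y}, \eqref{eq:close} and $N(w)\le M$,
\begin{equation}\label{eq:rem}
N(\rho^\sigma(s))\le2\varepsilon L\,N(2w+Y)+\varepsilon L^2R\,N(Y)\le2^{27}\varepsilon RM\le R\mu/8 .
\end{equation}

\medskip\emph{Step 4: choosing the signs.} The $i$th component of
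$$u^\sigma=\int_{J^*}\int_{t_0}^{s-L}g^\sigma(x(r))\,dr\,ds$$
depends only on $\sigma_i$. Thus $u^\sigma=\bar u+\diag(\sigma)d$, where $\bar u$ and $d$ do not depend on $\sigma$. The inner interval of integration contains $J_k$, on which $|x|\le Y$, and $\sigma_ig_i^\sigma\ge0$ everywhere. Hence $2d\ge\int_{J_k}(|x|-\ell)_+$, and \eqref{eq:ell} gives $N(d)\ge\mu/4$.

By Lemma \ref{lem:N}(i), some $\sigma$ has $N(W\diag(\sigma)d)\ge R\mu/4$. By the triangle inequality, after replacing $\sigma$ by $-\sigma$ if necessary,
$$N\Big(\int_{J^*}x+W\bar u+W\diag(\sigma)d\Big)\ge R\mu/4 .$$
Take $f'=f^\sigma$ for this $\sigma$. By \eqref{eq:expand} and \eqref{eq:rem}, $N(\int_{J^*}|x^\sigma|)\ge R\mu/8$. Counted from $t'$, the interval $J^*$ has index $\min\{k+1,L\}$. Consequently
$$M'\ge2^{L-k-1}R\mu/8=RM/16 .$$
Now put $m'=m+Y+\sum_{j=1}^{L+1}[\dot x]_{J_j}$. This vector dominates $\ell+Y$ and, by \eqref{eq:close}, it dominates $|x^\sigma(s)|$ for $s\le t'$. So $(f',t',m')$ is a stage satisfying \eqref{eq:succ}. It is good because $w'\le w+Y$ and, by \eqref{eq:der} and \eqref{eq:Y},
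$$R\,N(w')\le2^{16}RM\le2^{20}M',\qquad N(m')\le(1+2^{15}+53\cdot2^{21})M\le2^{27}M\le2^{-L}M' .$$

\medskip\emph{Step 5: the limit.} Iteration gives good stages $(f^{(j)},t_j,m^{(j)})$ with $t_j\to\infty$ and $M_j\to\infty$. For each $y$, the numbers $f_i^{(j)}(y)$ have the sign of $y$, and their moduli are nondecreasing in $j$ and at most $|y|$. So $f^{(j)}$ converges pointwise to an admissible $f$. As $f$ agrees with $f^{(j)}$ on the box $|x|\le m^{(j)}$, the two solutions agree up to time $t_j$. By \eqref{eq:Y} and \eqref{eq:close}, on the interval $J_k$ selected at stage $j$ the solution for $f$ satisfies
$$N\Big(\int_{J_k}|x|\Big)\ge\big(2^{1-L}-2^{15}\varepsilon L\big)M_j\ge2^{-L}M_j .$$
This solution is therefore unbounded. \done

\emph{Remark on the size of $K_0$}

The constant cannot be smaller than $2$. Let $A=-I$ and $B=\beta\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$ with $0<\beta<1$. In a suitable orthonormal basis, $B$ has the single non-zero entry $2\beta$, in position $(1,2)$. So \eqref{eq:Ricc} holds with $P=I$ and a matrix $Q$ that is diagonal in that basis. The functional \eqref{eq:VP} does not need $Q$ to be diagonal, so all solutions of \eqref{eq:Pers} tend to zero. On the other hand, Theorem \ref{thm:AMV} with $S_{12}=B/\beta$ shows that $(A,B/K)$ is not diagonally Riccati stable for $0<K\le2\beta$.

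\section{Conclusions}
For time-varying sector nonlinearities acting on the delayed state, the classical Lyapunov--Krasovskii functional with diagonal $Q$ is close to optimal for every matrix pair. No other method can improve its growth rate estimate by more than $\log(1+\kappa)/\tau$, or its delay-independent gain margin by more than the factor $\kappa$, and that factor is sharp. For Persidskii systems with diagonal $A$, diagonal Riccati stability is necessary up to a universal factor, even with time-invariant monotone nonlinearities.

We have not determined the best constant in Theorem \ref{thm:rate}, which lies between $\log\kappa$ and $\log(1+\kappa)$, or the best $K_0$, for which our bounds are very far apart. Our results also leave open whether Theorem \ref{thm:Pers} has an analogue for non-diagonal $A$.

\end{document}
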